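\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\SP}{\mathsf{SP}}
\newcommand{\Cr}{\mathsf{Cr}}
\newcommand{\Mr}{\mathsf{MR}}
\newcommand{\Un}{\mathsf{Un}}
\newcommand{\atom}{\mathsf{atom}}
\newcommand{\inl}{\mathsf{inl}}
\newcommand{\inr}{\mathsf{inr}}
\newcommand{\triv}{\mathsf{triv}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\Tm}{\mathsf{Tm}}
\newcommand{\Cert}{\mathsf{Cert}}
\newcommand{\ITT}{\mathsf{ITT}}
\newcommand{\QIP}{\mathsf{QIP}}
\newcommand{\HA}{\mathsf{HA}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\IP}{\mathsf{IP}}
\newcommand{\KP}{\mathsf{KP}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

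\begin{document}

\title[The predicate logic of modified realisability]
{The predicate logic of modified realisability \\ in intensional type theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Modified realisability (without truth), internalised in intensional
type theory, is given a completeness theorem. A first order sentence
without equality is provably realised, for an arbitrary inhabited domain
and arbitrary predicates, exactly when it follows intuitionistically from
independence of premise for $\exists$ and $\lor$. The proof is classical
and uses Grothendieck universes. Completeness is lost if function
extensionality is assumed, or if equality is read as the identity type.
We also show that Goodman's theorem fails in the presence of independence
of premise: $\HA^\omega+\AC+\IP$ is not conservative over $\HA+\IP$.
\end{abstract}

\maketitle

\section{Modified realisability and predicate logic}

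Kreisel's modified realisability \cite{Kre} extracts programs from more
proofs than the intuitionistic ones. Over arithmetic in finite types,
$\HA^\omega$, the surplus is axiomatised by the axiom of choice $\AC$ and
independence of premise \cite[3.4.8]{Tro}. This does not tell us which
laws of predicate logic are realised, since the derivation of a first
order sentence may pass through choice functionals of any type. Palmgren
\cite{Pal} carried out the interpretation inside type theory and proved
it sound. In his setting the domain and the predicates may be variables,
so one can ask for a converse to soundness.

In this note we prove such a converse, for the interpretation without
truth. For first order sentences without equality, and with the
verification done in intensional type theory, all realised laws follow
from the two schemata
\begin{align*}
(\neg A\to\exists x\,B)&\to\exists x\,(\neg A\to B),\tag{$\IP$}\\
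(\neg A\to B\lor C)&\to(\neg A\to B)\lor(\neg A\to C)\tag{$\KP$}
\end{align*}
(Theorem \ref{main}). Here $x$ is not free in $A$. The second schema is
that of Kreisel and Putnam \cite{KP}. We show by examples that neither
identity nor extensionality can be admitted. The example for identity
also shows that $\HA+\IP$ does not axiomatise the arithmetical part of
modified realisability (Theorem \ref{arith}).

The closest earlier results are the completeness theorems of L\"auchli
\cite{Lau}, Tait \cite{Tai}, and Constable and Bickford \cite{CB}. They
characterise intuitionistic logic itself, by interpretations which do not
validate $\IP$. For modified realisability in a fixed model there are
strong negative results. Plisko \cite{Pli} showed that for several
constructive models of $\HA^\omega$ the predicate logic is not
arithmetical. The propositional version with finite sets and arbitrary
functions as realisers is Medvedev's logic, which is undecidable
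\cite{AK}. Van Oosten \cite{vO} analysed modified realisability for $\HA$
in an extended language. Theorems \ref{main} and \ref{arith} appear to be
new.

Let $\ITT$ be intensional Martin-L\"of type theory with $\Pi$, $\Sigma$,
$+$, $\emptyset$, a unit type $\Un$, identity types, strictly positive
inductive types, and a hierarchy of universes beginning with
$\mathsf{Set}$. It makes no difference below whether we include the
$\eta$-rules for $\Pi$ and $\Sigma$, or uniqueness of identity proofs.
Following \cite{Pal}, the type $\SP$ of \emph{simple propositions} is
generated from $\bot$ and $\atom(X)$, for $X:\mathsf{Set}$, by $\land$,
$\lor$, $\to$ and quantification over members of $\mathsf{Set}$. The
\emph{crude type} $\Cr(S)$ and the type $\Mr(S,r)$, read ``$r$ realises
$S$'', are given by the following recursion.
\[
\begin{array}{lll}
S&\Cr(S)&\Mr(S,r)\\ \hline
\bot&\Un&\emptyset\\
\atom(X)&\Un&X\\
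A\land B&\Cr(A)\times\Cr(B)&\Mr(A,r.1)\times\Mr(B,r.2)\\
A\lor B&\Cr(A)+\Cr(B)&\Mr(A,s)\ \text{ if }r=\inl(s)\\
&&\Mr(B,s)\ \text{ if }r=\inr(s)\\
A\to B&\Cr(A)\to\Cr(B)&(\Pi s)(\Mr(A,s)\to\Mr(B,r(s)))\\
\forall(X,P)&(\Pi x:X)\Cr(P(x))&(\Pi x:X)\Mr(P(x),r(x))\\
\exists(X,P)&\Un+(\Sigma x:X)\Cr(P(x))&\emptyset\ \text{ if }r=\inl(s)\\
&&\Mr(P(x),s)\ \text{ if }r=\inr\langle x,s\rangle
\end{array}
\]
Every crude type has a default element, defined by the same recursion.

\begin{rem}
These are the $\Cr'$ and $\Mr'$ of \cite{Pal}, except that a realised
implication is not required to be true as well. With that requirement
every realised proposition is already provable in type theory, which
hides the laws we are looking for. Without it, a realiser of
$\forall x\exists y\,\atom(R(x,y))$ still yields a function $f$ and a
proof of $(\Pi x)R(x,f(x))$.
\end{rem}

Fix a countable first order language $L$ without equality and with at
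least one constant $d_0$. Consider variables $D:\mathsf{Set}$,
$f:D^k\to D$ for the function symbols, and $P:D^k\to\SP$ for the
predicate symbols. In a context of such variables each sentence $\varphi$
of $L$ denotes a simple proposition. We call $\varphi$ \emph{provably
realised} if $\ITT$ has a term of type
$(\Sigma r:\Cr(\varphi))\Mr(\varphi,r)$ in this context. Let $\QIP$ be
intuitionistic predicate logic with $\IP$ and $\KP$.

\begin{thm}\label{main}
A sentence of $L$ is provably realised in $\ITT$ if and only if it is
derivable in $\QIP$.
\end{thm}

\begin{proof}[Proof of soundness]
Intuitionistic logic is realised by the terms of \cite[Section 1]{Pal},
with the truth conjunct omitted from the verification. The type
$\Mr(\neg A,s)$ does not depend on $s$. So if $\neg A$ is realised at all,
it is realised by the constant function $\triv$.

For $\IP$, let $r:\Cr(\neg A\to\exists xB)$. If
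$r(\triv)=\inr\langle d,b\rangle$, return
$\inr\langle d,\lambda s.b\rangle$. Otherwise return $d_0$ with a default
element. Suppose $r$ is a realiser and $\neg A$ is realised. Then
$r(\triv)$ realises $\exists xB$, which verifies the first case and
excludes the second. For $\KP$, inspect $r(\triv)$ in the same way.
\end{proof}

Completeness is proved in Sections 2 and 3. One consequence is that choice
can be eliminated, even when $\IP$ has been applied to premises which
mention the choice functions.

\begin{cor}
Extend $L$ by quantifiers of all finite types over $D$ and by
$\lambda$-terms up to $\beta$-conversion, with no new predicate symbols.
Intuitionistic logic in this language, with $\AC$, $\IP$ and $\KP$ for
all formulae and types, is conservative over $\QIP$.
\end{cor}

\begin{proof}
The new formulae also denote simple propositions. All the types are
inhabited, so $\IP$ and $\KP$ are realised as above, and $\AC$ as in
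\cite[Section 1]{Pal}. Apply Theorem \ref{main}.
\end{proof}

Goodman's theorem says that $\HA^\omega+\AC$ is conservative over $\HA$
\cite{Goo,Bee}. Together with the corollary, it suggests that
$\HA^\omega+\AC+\IP$ should be conservative over $\HA+\IP$. We refute this
in Section 4, without using extensionality. (Kohlenbach \cite{Koh} found
a different failure of Goodman's theorem, for restricted induction.)

\begin{thm}\label{arith}
There is a propositional combination of three $\Sigma_1$-sentences which
is provable in $\HA^\omega+\AC+\IP$, and has a modified realiser provably
in $\HA^\omega$, but is not provable in $\HA+\IP$.
\end{thm}

\section{Certificates}

We write $\vdash$ for derivability in $\QIP$, allowing new constants. A
formula $n$ is \emph{stable} if $\vdash\neg\neg n\to n$. Stable formulae
include $\bot$ and $\top$, and are closed under $\land$, $\forall$ and
implication from an arbitrary formula. They may be used as premises in
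$\IP$ and $\KP$.

The plan is to turn each potential realiser of $A$ into a stable sentence
which implies $A$, and which holds if the realiser is an actual one. The
two maps used for this follow the pattern of normalisation by evaluation
\cite{BS}, with sheaves to handle sums as in \cite{ADHS}. Finiteness
comes from the compactness of Cantor space, as in \cite{CJ}.

A \emph{context} is a list $\Gamma=(B_0,\ldots,B_{k-1})$. Here $B_j(x)$ is
a formula with at most $x$ free, which may contain parameters over
$(B_0,\ldots,B_{j-1})$ as constants. The \emph{parameters} and
\emph{facts} over $\Gamma$ are generated by the two clauses below. Each
fact has a \emph{statement} and a finite set of \emph{premises}. We write
$|S|$ for the conjunction of the statements of a finite set $S$ of facts.
\begin{enumerate}
\item For $j<k$ the \emph{name} $a_j$ is a parameter. It is also a fact,
with statement $B_j(a_j)$ and no premises.
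\item Let $S$ be a non-empty finite set of facts. Let $C_0(x)$, $C_1(x)$
be formulae with parameters, with at most $x$ free, such that
$|S|\vdash\exists xC_0\lor\exists xC_1$. Then the \emph{query}
$q=(S,C_0,C_1)$ is a parameter. For $j=0,1$ the pair $(q,j)$ is a fact,
with statement $C_j(q)$ and premises $S$.
\end{enumerate}
Over the empty context there are no parameters and no facts. In
derivations a parameter is an unanalysed constant. However, when we say
that one expression \emph{occurs} in another, we also look inside
parameters.

To make some finite constructions canonical, we regard expressions as
strings, with de Bruijn indices for bound variables. Strings are ordered
by length and then lexicographically, the letters $a_0<a_1<\cdots$ coming
after all others. Finite sets are always listed in increasing order.

A \emph{valuation} assigns $0$ or $1$ to each query over $\Gamma$. The
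valuations form a compact space $\Omega(\Gamma)$ in the product topology.
Names are \emph{active} at every valuation $v$. The fact $(q,j)$ is active
at $v$ if $v(q)=j$ and all its premises are active. This depends only on
the values of $v$ at queries occurring in the fact.

A \emph{certificate} is a pair $(S,n)$, where $S$ is a finite set of facts
and $n$ is a stable sentence with parameters, called the \emph{guard}. It
\emph{proves} the sentence $A$ at $v$ if all facts in $S$ are active at
$v$ and
\[|S|,\;n\vdash A.\]
Thus $\fail=(\emptyset,\bot)$ proves everything. Put
$(S,n)\land(S',n')=(S\cup S',n\land n')$.

An \emph{embedding} $i:\Gamma\to\Gamma'$ is a strictly increasing renaming
$a_j\mapsto a_{i(j)}$ which takes $B_j$ to $B'_{i(j)}$. It acts
injectively on parameters, facts and certificates. It preserves the order
of strings, and preserves and reflects derivability. It induces a map
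$i^*:\Omega(\Gamma')\to\Omega(\Gamma)$, and a fact is active at $i^*v$
exactly when its image is active at $v$.

Define a site as follows. The objects are pairs $(\Gamma,U)$ with
$U\subseteq\Omega(\Gamma)$ clopen. A morphism $(\Gamma',U')\to(\Gamma,U)$
is an embedding $i:\Gamma\to\Gamma'$ with $i^*U'\subseteq U$. The covers
are the finite partitions of $U$ into clopen sets, including the empty
cover of $\emptyset$. Let $\mathcal E$ be the topos of sheaves, and write
$r\cdot i$ for the restriction of a section $r$ along $i$. The empty
context, with its single valuation, is terminal in the site.

The sheaves $\Tm$ and $\Cert$ have as sections over $(\Gamma,U)$ the
locally constant maps from $U$ to closed terms, respectively
certificates, over $\Gamma$. Restriction is given by
$(c\cdot i)(v)=i(c(i^*v))$. For a sentence $A$ over $\Gamma$, let
$\Cert_A(\Gamma,U)$ consist of the sections $c$ such that $c(v)$ proves
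$A$ at $v$, for every $v\in U$.

We next show how to discharge a name. Let $\Gamma.B$ be $\Gamma$ extended
by $B(x)$, and let $a$ be its last name. An expression is \emph{new} if
$a$ occurs in it, and \emph{old} otherwise. A valuation over $\Gamma.B$ is
a pair $(v,\gamma)$, with $v\in\Omega(\Gamma)$ and $\gamma$ defined on the
new queries. Let $U^+$ be the set of those pairs with $v\in U$, and let
$\pi:(\Gamma.B,U^+)\to(\Gamma,U)$ be given by the inclusion. An embedding
$i:\Gamma\to\Gamma'$ extends to $i^+:\Gamma.B\to\Gamma'.iB$, which takes
last name to last name.

A finite set $E$ of new queries is \emph{closed} if it contains every new
query occurring in one of its members. For closed $E$ and $\gamma\in2^E$,
let $F(v,\gamma)$ consist of $a$ and those facts $(q,\gamma(q))$,
$q\in E$, which are active at $(v,\gamma)$. This is well defined since
$E$ is closed.

\begin{lem}\label{abs}
For formulae $B(x)$, $C(x)$ over $\Gamma$ there are maps
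\[\Lambda:\Cert_{C(a)}(\Gamma.B,U^+)\to\Cert_{\forall x(B\to C)}(\Gamma,U)\]
with $(\Lambda c)\cdot i=\Lambda(c\cdot i^+)$ and with the following
property. For each $c$ and $v\in U$ there is a closed set $E$ such that
$c(v,-)$ depends only on the restriction $\gamma\in2^E$ of its argument,
all new queries occurring in its values $(S_\gamma,n_\gamma)$ lie in $E$,
and the guard of $(\Lambda c)(v)$ is
\begin{equation}\label{guard}
\forall a\,\forall E\bigwedge_{\gamma\in2^E}
\bigl(|F(v,\gamma)|\to n_\gamma\bigr).
\end{equation}
Here the constants $a$ and $q\in E$ are replaced by universally
quantified variables.
\end{lem}

\begin{proof}
By compactness $c$ depends on finitely many coordinates and has finitely
many values. Fix $v$. Call a new query \emph{essential} if changing that
coordinate alone can change the value of $c(v,-)$. The essential
coordinates determine this value. Let $E$ be the least closed set
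containing them and all new queries occurring in values of $c(v,-)$.
List $E$ in increasing order as $q_1,\ldots,q_m$, and order $2^E$
lexicographically. Let $n$ be the sentence \eqref{guard}. It is stable
and old. Let $S$ be the set of old facts which are active at $v$ and
belong to some $S_\gamma$ or to the first component of some $q_l$. Put
$(\Lambda c)(v)=(S,n)$. This depends on finitely many coordinates of $v$,
so $\Lambda c$ is locally constant.

A query occurring properly in $q_l$ is shorter than $q_l$. Hence each
$E_k=\{q_1,\ldots,q_k\}$ is closed. We show by downward induction on $k$
that
\begin{equation}\label{down}
|S|,\;n,\;|F(v,\gamma)|\vdash C(a)\qquad\text{for all }\gamma\in2^{E_k}.
\end{equation}
For $k=m$, instantiating $n$ gives $n_\gamma$. The facts in $S_\gamma$ are
active, so they belong to $S\cup F(v,\gamma)$. Since
$|S_\gamma|,n_\gamma\vdash C(a)$, we have \eqref{down}.

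Let $k<m$ and $q=q_{k+1}=(S',C_0,C_1)$. Let $\gamma_j$ extend $\gamma$ by
$q\mapsto j$. If some fact of $S'$ is inactive at $(v,\gamma)$, then
$F(v,\gamma_0)=F(v,\gamma)$ and the inductive hypothesis applies.
Otherwise $S'\subseteq S\cup F(v,\gamma)$, so the assumptions of
\eqref{down} yield $\exists xC_0\lor\exists xC_1$. Moreover
$F(v,\gamma_j)=F(v,\gamma)\cup\{(q,j)\}$, so by the inductive hypothesis
they yield $C_j(q)\to C(a)$ for $j=0,1$. The constant $q$ does not occur
in these assumptions, in $C_0$, $C_1$ or in $C(a)$. Elimination of $\lor$
and $\exists$ gives \eqref{down}.

For $k=0$ we have $|S|,n,B(a)\vdash C(a)$. As $S$ and $n$ are old, $(S,n)$
proves $\forall x(B\to C)$ at $v$.

Finally let $v=i^*v'$. The function $(c\cdot i^+)(v',-)$ is obtained from
$c(v,-)$ by renaming coordinates and values along $i^+$ and adding
coordinates on which it does not depend. So its closed set is $i^+E$.
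Renaming respects activity and the order of strings. The construction at
$v'$ therefore returns $(iS,in)$.
\end{proof}

To each formula $A$ we assign a sheaf $\sem A$, which does not depend on
the terms in $A$:
\begin{align*}
\sem\bot&=1,&\sem{P(\vec t\,)}&=1+\Cert,\\
\sem{B\land C}&=\sem B\times\sem C,&\sem{B\lor C}&=\sem B+\sem C,\\
\sem{\forall xB}&=\sem B^{\Tm},&\sem{\exists xB}&=1+\Tm\times\sem B,\\
\sem{B\to C}&=\sem C^{\sem B}.
\end{align*}
Let $\Cert^+_A$ be the part of $\Cert_A$ where the set of facts is
everywhere non-empty.

For sentences $A$ over $\Gamma$ we now define maps
\[
\up_A:\Cert_A^+(\Gamma,U)\to\sem A(\Gamma,U),\qquad
\dn_A:\sem A(\Gamma,U)\to\Cert_A(\Gamma,U)
\]
which are natural, in the sense that
\begin{equation}\label{nat}
(\up_Ac)\cdot i=\up_{iA}(c\cdot i),\qquad
(\dn_Ar)\cdot i=\dn_{iA}(r\cdot i).
\end{equation}
The recursion is on the number of logical symbols of $A$, for all
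$(\Gamma,U)$ at once. By the sheaf property we may work on the pieces of a
partition. So we assume that the certificates, terms and values $v(q)$
inspected are constant on $U$, and that a section of a sum lies in one
summand. Write $\mathsf{in}_0=\inl$ and $\mathsf{in}_1=\inr$. For
$c=(S,n)$ put
\begin{align*}
\up_\bot c&=*,\\
\up_{P(\vec t\,)}c&=\inr(c),\\
\up_{B\land C}c&=\langle\up_Bc,\up_Cc\rangle,\\
\up_{B_0\lor B_1}c&=\mathsf{in}_j\bigl(\up_{B_j}(\{(q,j)\},n)\bigr),
 &&q=(S,n\to B_0,n\to B_1),\ j=v(q),\\
\up_{\exists xB}c&=\inr\bigl\langle q,\up_{B(q)}(\{(q,j)\},n)\bigr\rangle,
 &&q=(S,n\to B,n\to B),\ j=v(q),\\
(\up_{\forall xB}c)(i,t)&=\up_{(iB)(t)}(c\cdot i),\\
(\up_{B\to C}c)(i,s)&=\up_{iC}(c\cdot i\land\dn_{iB}s).
\end{align*}
The two triples $q$ are queries by $\KP$ and $\IP$ respectively, since
$n$ is stable. This is the only use of these schemata in the completeness
proof. The last two clauses give a section of an exponential by its value
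at each morphism $i$ into $(\Gamma,U)$ and each argument over the domain
of $i$. These values are natural by the inductive hypothesis.

In the other direction, $\dn_{P(\vec t\,)}r$ is $c$ where $r=\inr(c)$ and
$c$ proves $P(\vec t\,)$, and is $\fail$ elsewhere. This is a clopen case
distinction. Further,
\begin{align*}
\dn_\bot r&=\fail,\\
\dn_{B\land C}\langle r,s\rangle&=\dn_Br\land\dn_Cs,\\
\dn_{B_0\lor B_1}\mathsf{in}_j(r)&=\dn_{B_j}r,\\
\dn_{\exists xB}\inl(*)&=\fail,\\
\dn_{\exists xB}\inr\langle t,r\rangle&=\dn_{B(t)}r,\\
\dn_{\forall xB}r&=\Lambda\,\dn_{B(a)}\bigl((r\cdot\pi)(a)\bigr)
 &&\text{using }\Gamma.\top,\\
\dn_{B\to C}r&=\Lambda\,\dn_C\bigl((r\cdot\pi)(\up_B(\{a\},\top))\bigr)
 &&\text{using }\Gamma.B.
\end{align*}
The last two certificates prove $\forall x(\top\to B)$ and the vacuous
quantification $\forall x(B\to C)$, and hence the required sentences. In
these two cases \eqref{nat} follows from Lemma \ref{abs} and the
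inductive hypothesis, since $r\cdot\pi\cdot i^+=r\cdot i\cdot\pi$. In the
other cases it is immediate.

\section{Completeness}

So far no realiser has been assumed correct. We now construct points of
$\mathcal E$ at which a correct realiser has a true guard.

Extend $L$ by a fixed countably infinite set of constants. A \emph{Henkin
set} is a maximal $\vdash$-consistent set $H$ of sentences of this
language which contains an instance of each of its existential members.
Every consistent sentence of $L$ lies in one: enumerate all sentences, add
each if consistency allows, and on adding $\exists xB$ add also an
instance with an unused constant. A Henkin set is deductively closed,
contains $A$ or $\neg A$ for each $A$, and contains a disjunct of each of
its disjunctions. Moreover,
\begin{equation}\label{hen}
\text{if $n$ is stable and $n(m)\in H$ for all closed terms $m$, then }
\forall x\,n\in H.
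\end{equation}
Indeed $\exists x\neg n\notin H$, so $\neg\exists x\neg n\in H$, which
yields $\forall x\,n$.

A \emph{world} $w$ consists of a Henkin set $H$, an infinite list with
contexts $\Gamma_0,\Gamma_1,\ldots$ as its initial segments, a valuation
$v$ of all queries over these contexts, and a map $\nu$ from their
parameters to closed terms of the language of $H$. A sentence with
parameters is \emph{true} if its image under $\nu$ lies in $H$. We write
$v$ also for its restrictions, and impose two conditions.
\begin{itemize}
\item[(W1)] The statement of every fact active at $v$ is true.
\item[(W2)] Let $E$ be a closed set of new queries over some $\Gamma_k.B$,
and let $\gamma\in2^E$. Let $\mu$ assign closed terms to $a$ and the
members of $E$. Suppose that $|F(v,\gamma)|$ lies in $H$ when old
parameters are replaced using $\nu$ and new ones using $\mu$. Then there
is $l\ge k$ with $\Gamma_{l+1}=\Gamma_l.B$ such that the embedding
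$e:\Gamma_k.B\to\Gamma_{l+1}$, which fixes the old names and takes $a$ to
$a_l$, satisfies $v\circ e=\gamma$ on $E$ and $\nu\circ e=\mu$ on
$E\cup\{a\}$.
\end{itemize}

\begin{lem}\label{world}
Every Henkin set is the Henkin set of some world.
\end{lem}

\begin{proof}
We construct $\Gamma_l$, with $v$ and $\nu$ over it, by recursion,
maintaining (W1). Each stage gives rise to countably many tuples
$(k,B,E,\gamma,\mu)$ satisfying the hypothesis of (W2), among them some
with $B=\top$ and $E=\emptyset$. We schedule these so that each is treated
at some stage $l\ge k$.

To treat a tuple, put $\Gamma_{l+1}=\Gamma_l.B$ and define $v$ on $eE$ and
$\nu$ on $eE\cup\{a_l\}$ as (W2) demands. The set $eE$ is closed. The new
active facts obtained so far are those of $eF(v,\gamma)$, and their
statements are true. Treat the remaining new queries $q=(S,C_0,C_1)$ by
induction on length. If all of $S$ is active, then $|S|$ is true, hence so
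is $\exists xC_0\lor\exists xC_1$. Choose $v(q)=j$ and $\nu(q)$ so that
$C_j(q)$ is true. If not all of $S$ is active, choose them arbitrarily.
\end{proof}

The \emph{stalk} $X_w$ of a sheaf $X$ is the directed colimit of the sets
$X(\Gamma_k,U)$ with $v\in U$, taken along inclusions. Every cover of such
an object has a member containing $v$, so $X\mapsto X_w$ is a point of
$\mathcal E$. In particular it preserves finite products and sums. The
stalks of $\Tm$ and $\Cert$ are the closed terms and the certificates over
the contexts of $w$. A germ of $Y^X$ can be applied to germs of $X$,
though it need not be determined by its values. By \eqref{nat}, the maps
$\up_A$ and $\dn_A$ act on germs.

A certificate is \emph{correct} for $A$ if it proves $A$ at $v$ and its
guard is true. By (W1), $A$ is then true. For $r\in\sem A_w$ we define
$r\Vdash_wA$. For atomic $A$ it means that $r=\inr(c)$ with $c$ correct
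for $A$. The other clauses are those of $\Mr$, read classically, with
individuals ranging over $\Tm_w$ and realisers over the stalks.

\begin{lem}\label{key}
Let $A$ be a sentence with parameters from the world $w$.
\begin{enumerate}
\item If $c=(S,n)$ is correct for $A$ and $S\ne\emptyset$, then
$\up_Ac\Vdash_wA$.
\item If $r\Vdash_wA$, then $\dn_Ar$ is correct for $A$.
\end{enumerate}
\end{lem}

\begin{proof}
We use simultaneous induction on the number of logical symbols of $A$.

(1) No certificate is correct for $\bot$, and the atomic case holds by
definition. A certificate correct for a conjunction or a universal
sentence is correct for each conjunct or instance. For $\lor$ and
$\exists$, the certificate $(\{(q,j)\},n)$ proves $B_j$, respectively
$B(q)$, and has the same true guard, so the inductive hypothesis applies.
For $B\to C$, let $s\Vdash_wB$. By (2), $\dn_Bs$ is correct for $B$. Hence
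$c\land\dn_Bs$ is correct for $C$, and (1) for $C$ applies.

(2) We know that $\dn_Ar$ proves $A$, so only the guard is in question.
All cases are immediate except $\forall$ and $\to$. In these, represent
$r$ over some $(\Gamma_k,U)$, so that $\dn_Ar=\Lambda c$ with $c$ as in
the definition. Let $e$ be any embedding of the extended context of the
kind described in (W2). By \eqref{nat}, the germ of $c\cdot e$ is
\[
\dn_{B(a_l)}(r(a_l))\qquad\text{or}\qquad
\dn_C\bigl(r(\up_B(\{a_l\},\top))\bigr)
\]
respectively. In the second case $\up_B(\{a_l\},\top)\Vdash_wB$, by (1).
Since $r$ is a realiser, the inductive hypothesis shows in both cases that
the germ of $c\cdot e$ has a true guard.

Suppose that the guard \eqref{guard} of $(\Lambda c)(v)$ is not true. By
\eqref{hen} there is an assignment $\mu$ to $a$ and $E$ under which one of
its conjuncts is not in $H$. For the corresponding $\gamma$, the sentence
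$|F(v,\gamma)|$ is then in $H$ under this assignment, and $n_\gamma$ is
not. Take $e$ from (W2). The germ of $c\cdot e$ has the guard
$e(n_\gamma)$, which is not true. This is a contradiction.
\end{proof}

\begin{prop}\label{sect}
Let $\varphi$ be a sentence of $L$. If some global section $t$ of
$\sem\varphi$ satisfies $t\Vdash_w\varphi$ in every world $w$, then
$\vdash\varphi$.
\end{prop}

\begin{proof}
There are no facts or parameters over the empty context. So
$\dn_\varphi t=(\emptyset,n)$, where $n$ is a stable sentence of $L$ and
$n\vdash\varphi$. By Lemmas \ref{world} and \ref{key}, $n$ lies in every
Henkin set. Thus $\neg n$ is inconsistent, and $\vdash n$ by stability.
\end{proof}

It remains to obtain such a section from a term of type theory. We use the
fact that, given Grothendieck universes, every Grothendieck topos is a
model of extensional type theory with a cumulative hierarchy of universes
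\cite{GSS}, with W-types \cite{MP}, and hence with strictly positive
inductive types and families \cite{GH}. On top of this we use pointed
types, an idea taken from Streicher \cite{Str} and from the exceptional
translation of P\'edrot and Tabareau \cite{PT}.

\begin{lem}\label{model}
If $\varphi$ is provably realised, then some global section $t$ of
$\sem\varphi$ satisfies $t\Vdash_w\varphi$ in every world $w$.
\end{lem}

\begin{proof}
The worlds form a set. Let $\mathcal G$ be the Artin gluing along the
functor $X\mapsto(X_w)_w$. It is a Grothendieck topos
\cite[IV.9.5]{SGA}. An object consists of a sheaf $X$ together with a map
of sets $Y_w\to X_w$ for each $w$. Let $jX$ be the object for which all
these maps are identities. The functor $j$ is full and faithful, and is
right adjoint to the product preserving projection
$\mathcal G\to\mathcal E$. So it preserves products and exponentials. It
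preserves finite sums because the stalks do.

Let $o$ be the subterminal object with $X=1$ and all $Y_w$ empty. Call a
subobject of $jX$ \emph{full} if it contains $o\times jX$. Full subobjects
correspond to arbitrary families of subsets $R_w\subseteq X_w$. They are
closed under conjunction, implication and universal quantification along
projections $jX\times jY\to jX$. These operations are computed in sets,
separately for each $w$, as one sees from their descriptions as largest
subobjects. Also $o\times jX$ corresponds to the family of empty sets.

We interpret $\ITT$ in the extensional type theory of $\mathcal G$. A type
is interpreted as a type $A$ together with a \emph{point} $p_A:o\to A$,
and a term as a term of $A$.
\begin{itemize}
\item $\Pi$, $\Sigma$, $+$ and $\Un$ keep their meaning. Their points send
$z:o$ to $\lambda x.p_{B(x)}(z)$, to
$\langle p_A(z),p_{B(p_A(z))}(z)\rangle$, to $\inl(p_A(z))$ and to the
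unique element.
\item $\emptyset$ is interpreted as $o$, with the identity as point. Its
eliminator into a family $C$ sends $z$ to $p_{C(z)}(z)$.
\item A universe $U$ is interpreted as $(\Sigma X:U)(o\to X)$, pointed by
the code of $\Un$. Decoding is given by the projections.
\item Every other inductive type or family, including identity types and
$\SP$, receives one more constructor $\mathsf{raise}$, with an argument in
$o$, at every index. This constructor is its point. An eliminator into $C$
sends $\mathsf{raise}(z)$ to $p_{C(\mathsf{raise}(z))}(z)$. The eliminator
for uniqueness of identity proofs is treated in the same way.
\end{itemize}
These clauses commute with substitution. They preserve all computation
rules, since eliminators act as before on the original constructors. So we
have a model of $\ITT$.

In this model let $D$ be $j\Tm$, pointed by $d_0$, with the function
symbols acting by term formation. Let $j\Cert$ be pointed by $\fail$. Let
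$R_P$ be the full subobject of $j(\Tm^k\times\Cert)$ which at $w$ consists
of the pairs $(\vec t,c)$ with $c$ correct for $P(\vec t\,)$. Being full,
it is a pointed family of types. Interpret $P$ by
\[P(\vec x)=\exists\bigl(j\Cert,\ \lambda c.\,\atom(R_P(\vec x,c))\bigr).\]

We claim that, for each formula $A(\vec x)$ of $L$, the type $\Cr(A)$ is
isomorphic to $j\sem A$, and that $\Mr(A,-)$ is then isomorphic to the
full subobject of $j(\Tm^k\times\sem A)$ given by the sets
$\{(\vec t,r):r\Vdash_wA(\vec t\,)\}$. For $\bot$ and atomic formulae this
holds by construction. For $\land$, $\to$ and $\forall$ it follows from
the properties of $j$ and of full subobjects above. For $\lor$ and
$\exists$ the family is defined by cases over a sum, and $j$ preserves
sums.

A term of type $(\Sigma r)\Mr(\varphi,r)$ thus gives a global element of
$j\sem\varphi$ which factors through this subobject. That is a global
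section of $\sem\varphi$ whose germ at every $w$ realises $\varphi$.
\end{proof}

Lemma \ref{model} and Proposition \ref{sect} complete the proof of Theorem
\ref{main}.

The argument also gives a version in which realisers are verified
classically. Consider G\"odel's $T$ in combinatory form, with unit type,
products and sums. Add base types $D$ and $X_P$, constants for the function
symbols, and a constant of each type $X_P$. By a \emph{structure} we mean
a typed combinatory algebra for this system, not necessarily extensional,
with standard unit, products, sums and numbers, together with arbitrary
relations $R_P\subseteq D^k\times X_P$. An element $r\in X_P$ realises
$P(\vec d\,)$ if $R_P(\vec d,r)$. The other clauses are as before.

\begin{cor}
A sentence of $L$ is derivable in $\QIP$ if and only if one closed term
realises it in every structure.
\end{cor}

\begin{proof}
Soundness is proved as before and needs no extensionality. Conversely,
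interpret $D$ by $\Tm$ and $X_P$ by $1+\Cert$. A closed term then denotes
a global section, and the stalks at any world form a structure. Apply
Proposition \ref{sect}.
\end{proof}

\section{Two Examples}

Both examples are refuted in Kripke models of the following kind.

\begin{lem}\label{frame}
Consider a finite Kripke model whose nodes are pairs $(M,S)$, where $M$ is
the domain of the node and $S$ is a non-empty set. Let $(M,S)\le(M',S')$
mean $M\subseteq M'$ and $S\supseteq S'$. Suppose that $(M,S')$ is a node
whenever $(M,S)$ is a node and $\emptyset\ne S'\subseteq S$. Suppose also
that for each index $i$ which occurs there is a greatest node $t_i$ of the
form $(M,\{i\})$. Then $\IP$ and $\KP$ hold in the model.
\end{lem}

\begin{proof}
The maximal nodes above $(M,S)$ are the $t_i$ with $i\in S$. So $(M,S)$
forces $\neg A$ exactly when none of these forces $A$. Let $(M,S)$ force
$\neg A\to\exists xB$, and let $S'$ be the set of $i\in S$ such that $t_i$
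does not force $A$. If $S'$ is empty, no node above $(M,S)$ forces
$\neg A$, and any witness will do. Otherwise $(M,S')$ is the least node
above $(M,S)$ forcing $\neg A$. It forces $B(m)$ for some $m\in M$, and
then $(M,S)$ forces $\neg A\to B(m)$. The argument for $\KP$ is the same.
\end{proof}

The first example concerns extensionality. For unary $P$, $Q$, $R$ let
\[
N_0=\forall x\neg Qx,\qquad
N_1=\forall x\bigl((\neg Px\to\neg Qx)\land(Px\to\neg Rx)\bigr).
\]

\begin{prop}
The sentence
\begin{multline*}
\forall x(Px\lor\neg Px)\land
\bigl(\forall x(\neg Qx\lor\neg Rx)\to N_0\lor N_1\bigr)\\
\to\ \neg\forall x\neg Px\ \lor\ (N_0\to N_1)\ \lor\ (N_1\to N_0)
\end{multline*}
is provably realised in $\ITT$ with function extensionality, but is not
derivable in $\QIP$.
\end{prop}

\begin{proof}
Let $g$ and $\Phi$ belong to the crude types of the two premises. Put
$u_0(x)=\inl(\triv)$. Put $u_1(x)=\inr(\triv)$ if $g(x)$ selects $Px$, and
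$u_1(x)=\inl(\triv)$ otherwise. Write $\Phi(u_i)=\mathsf{in}_{j_i}(b_i)$.
If $j_0=j_1=j$, select the disjunct $N_{1-j}\to N_j$, with the realiser
$\lambda s.b_{1-j}$. If $j_0\ne j_1$, select the first disjunct.

Now assume that $g$ and $\Phi$ are realisers. If $N_i$ is realised, then
$u_i$ realises $\forall x(\neg Qx\lor\neg Rx)$, so $b_i$ realises
$N_{j_i}$. This verifies the first case. If $\forall x\neg Px$ is
realised, then $g$ never selects $Px$. Extensionality gives $u_0=u_1$, and
so $j_0=j_1$. This verifies the second case.

For a countermodel take the nodes $(\{d\},S)$ with $S\subseteq\{0,1,2\}$
and $(\{d,e\},S)$ with $S\subseteq\{0,1\}$, where $S\ne\emptyset$. Let
$Pe$ hold wherever $e$ exists, $Qe$ at $t_0$ only, and $Re$ at $t_1$ only.
No atomic formula holds of $d$. Lemma \ref{frame} applies, and the first
premise holds. A node $(M,S)$ forces $N_i$ exactly when $i\notin S$. It
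forces $\forall x(\neg Qx\lor\neg Rx)$ exactly when
$\{0,1\}\not\subseteq S$. So the second premise holds too. The three
disjuncts of the conclusion fail at $t_2$, $t_1$ and $t_0$ respectively,
and hence all fail at the root.
\end{proof}

The second example uses the fact that a choice function takes equal values
at equal arguments. For sentences $\alpha$, $\beta$, $\sigma$, write
$\delta$ for $\neg\alpha\lor\neg\neg\alpha$, and let $\Theta$ be
\[
(\sigma\to\neg\alpha\lor\beta)\land\bigl((\sigma\to\delta)\to\delta\bigr)
\ \to\ \neg\alpha\lor(\sigma\to\beta).
\]

\begin{lem}\label{theta}
Let $\sigma=\exists xWx$. Assume $(\sigma\to\delta)\to\delta$ and, for all
$x$ and $y$,
\begin{equation}\label{G}
\begin{gathered}
Gx\lor\neg Gx,\qquad Wx\land Wy\land Gx\to Gy,\\
Wx\land Gx\to\neg\alpha,\qquad Wx\land\neg Gx\to\beta.
\end{gathered}
\end{equation}
Then $\neg\alpha\lor(\sigma\to\beta)$ follows by one application of $\KP$,
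with the stable premise $n=(\neg\alpha\to\forall x(Wx\to Gx))$.
\end{lem}

\begin{proof}
Assume $n$ and $Wx$. If $Gx$ then $\neg\alpha$, and if $\neg Gx$ then
$\neg\neg\alpha$. Hence $n$ implies $\sigma\to\delta$, and so $\delta$.
Since $G$ is decidable, $n$ is equivalent to $\neg\neg n$. By $\KP$ we
have $n\to\neg\alpha$ or $n\to\neg\neg\alpha$.

In the first case $\neg\alpha$ holds, because $\alpha$ implies $n$. In the
second case assume $Wx$. From $Gx$ we would get $n$, hence
$\neg\neg\alpha$, and also $\neg\alpha$. So $\neg Gx$, and $\beta$
follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{arith}]
Let $\alpha$, $\beta$, $\sigma$ be any $\Sigma_1$-sentences. Write
$\sigma$ as $\exists xWx$, where $Wx$ says that $x$ is the least witness.
Then $W$ is decidable and holds of at most one number. By choice for
numbers, the first premise of $\Theta$ gives a function $f$ such that
\eqref{G} holds with $Gx$ read as $f(x)=0$. The premise $n$ is equivalent
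both to a negated and to an $\exists$-free formula, and in arithmetic
$\KP$ is a case of $\IP$. So $\HA^\omega+\AC+\IP$ proves $\Theta$. By the
characterisation \cite[3.4.8]{Tro}, $\Theta$ has a modified realiser
provably in $\HA^\omega$.

The countermodel uses Smory\'nski's method of definable models \cite{Smo}.
We need the arithmetised completeness theorem \cite[Section 13.2]{Kay}:
if $T$ is a finite extension of $\PA$ and $M\models\PA+\Con(T)$, then $T$
has a model which is definable in $M$ and is an end extension of $M$ by a
definable embedding. Put
\begin{align*}
\alpha&=\neg\Con(\PA),\\
T_1&=\PA+\Con(\PA+\alpha)+\Con(\PA+\neg\alpha),&\beta&=\neg\Con(T_1),\\
T_2&=\PA+\Con(T_1)+\Con(T_1+\beta),&\sigma&=\neg\Con(T_2).
\end{align*}
By successive applications of G\"odel's second theorem, $T_1$ and $T_2$
are true and $T_2+\sigma$ is consistent. Take $M\models T_2+\sigma$. Take
an end extension $M'\models T_1+\beta$ definable in $M$. Take end
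extensions $M_0\models\PA+\alpha$ and $M_1\models\PA+\neg\alpha$ of $M'$,
both definable in $M'$. Consider the nine nodes
\[
(\mathbb N,S),\qquad(M,\{1\}),\qquad(M',S),\qquad
(M_0,\{0\}),\qquad(M_1,\{1\}),
\]
where $\emptyset\ne S\subseteq\{0,1\}$, with equations evaluated in the
first component. By Lemma \ref{frame}, $\IP$ holds.

Induction holds as well. If a node has a nonstandard domain, then the
finitely many structures above it and their inclusions are definable in
that domain. Hence, for each formula $A$, so is the set of $m$ such that
the node forces $A(m)$. If the node forces the premises of induction, this
set contains $0$ and is closed under successor. It is therefore the whole
domain, which is a model of $\PA$. For the domain $\mathbb N$ no
definability is needed. The other axioms of $\HA$ are clear.

All inclusions are end extensions, so a node forces a $\Sigma_1$-sentence
exactly when its domain satisfies it. The nodes forcing $\sigma$ are those
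with nonstandard domain. Of these, $(M,\{1\})$ forces $\neg\alpha$ and the
others force $\beta$. So the first premise of $\Theta$ holds. Every node
of the form $(K,\{i\})$ forces $\delta$. The two remaining nodes do not
force $\sigma\to\delta$, because $(M',\{0,1\})$ forces $\sigma$ but not
$\delta$. So the second premise holds. But the root $(\mathbb N,\{0,1\})$
does not force $\neg\alpha$, because of $(M_0,\{0\})$, and does not force
$\sigma\to\beta$, because of $(M,\{1\})$.
\end{proof}

\begin{cor}
Let $x=y$ be interpreted as $\atom(\mathsf{Id}(D,x,y))$. Then some first
order sentence is provably realised in $\ITT$ but is not derivable in
$\QIP$ with the equality axioms.
\end{cor}

\begin{proof}
Let $\alpha$ and $\beta$ be nullary predicate symbols, $Wx=\neg Px$ and
$\sigma=\exists xWx$. The sentence is
$\forall x\forall y(Wx\land Wy\to x=y)\to\Theta$. Given $g$ in the crude
type of $\sigma\to\neg\alpha\lor\beta$, let $Gx$ be $\atom(X(x))$, where
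$X(x)$ is $\Un$ if $g(\inr\langle x,\triv\rangle)$ selects $\neg\alpha$,
and $\emptyset$ otherwise. By cases on this value we define from $g$
elements of the crude types of \eqref{G}. They are realisers whenever $g$
is one and the uniqueness premise is realised. Lemma \ref{theta} and
soundness now give a realiser of the sentence. A derivation of it would,
by substitution, prove in $\HA+\IP$ the instance of $\Theta$ just refuted.
\end{proof}

\section{The metatheory}

The proofs are carried out in classical set theory and have not been
machine checked. Grothendieck universes enter only through Lemma
\ref{model}, where they interpret the universes of $\ITT$. We have not
found axioms for the realised sentences in the presence of identity or
extensionality. Nor do we know whether Theorem \ref{main} holds when the
domain is fixed to be the natural numbers.

\end{document}
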